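\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\poly}{\mathrm{poly}}

\title{Rounds of linear optimization for maximizing\\ monotone one-sided $\sigma$-smooth functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of a monotone normalized one-sided $\sigma$-smooth ($OSS$) function over a convex polytope $P\subseteq[0,1]^n$ that is accessible only through linear optimization. Continuous greedy solves one linear program after another. We ask how many rounds are needed if polynomially many linear programs can be solved at once. We answer this, up to logarithmic factors, for coordinatewise $OSS$ functions, which include DR-submodular functions, semi-metric quadratics and all multilinear $OSS$ functions. A constant ratio requires $\tilde\Omega(n^{1/3})$ rounds, and $\tilde O(n^{1/3})$ rounds suffice to approach the ratio of serial continuous greedy. More generally, the best ratio achievable in $T\ge\mathrm{polylog}\,n$ rounds is $\tilde\Theta(\min\{1,\sqrt{T^3/n}\})$. If the linear programs are solved with a small relative error $\delta$, then $T^3$ is replaced by $T\min\{T,1/\delta\}^2$, and a constant ratio takes $\tilde\Theta(n^{1/3}+\delta^2n)$ rounds. General $OSS$ functions have a strictly worse trade-off: $T$ rounds give ratio at most $\tilde O(T^3/n)$. For them, $\tilde O(\sqrt n)$ exact rounds give a constant ratio.
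\end{abstract}

\section{Introduction}

We consider the problem
\[
\max F(x)\qquad s.t.\quad x\in P,
\]
where $P\subseteq[0,1]^n$ is a convex polytope, not necessarily down-closed. The objective $F$ is monotone, normalized and one-sided $\sigma$-smooth, that is, $\frac12u^T\nabla^2F(x)u\le\sigma\frac{\|u\|_1}{\|x\|_1}u^T\nabla F(x)$ for $u\ge0$ and $x\neq0$.

Ghadiri, Santiago and Shepherd \cite{GSS} introduced this class to treat submodular and diversity objectives together. For $\alpha\in(0,1)$, their Jump-Start Continuous Greedy process has ratio
\[
\rho_\alpha=1-e^{-(1-\alpha)\mu},\qquad \mu=\Big(\frac{\alpha}{\alpha+1}\Big)^{2\sigma}.
\]
Every step solves a linear program over $P$, and their discretization for multilinear $F$ takes on the order of $n^3$ steps. Pedramfar and Aggarwal \cite{PA} improved the constant for matroid polytopes. We do not try to optimize it here.

Zhang, Cheng, Wu, Xu and Du \cite{Z} proposed to parallelize the process by removing the linear programs. Their JSPG algorithm fixes a basis of $P$ and, after the jump start, moves only along basis vectors. Fixed directions do not suffice for every polytope. Take $P=\{x\in[0,1]^n:\|x\|_1\le\sqrt n\}$ and $F(x)=\sum_{i\in S}x_i$ for a random set $S$ of size $\sqrt n$. By a Chernoff bound, any $n+1$ points of $P$ chosen in advance have value $O(\log n)$ with high probability, while the optimum is $\sqrt n$. So the constant ratio stated in \cite{Z} cannot hold in general, and we do not use it. The aim behind JSPG nevertheless raises a question: \emph{if the linear programs cannot be dropped, can they be solved simultaneously?}

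Work on the adaptivity of submodular maximization \cite{BS,CQ,ENV} counts rounds of queries to the objective, for an explicit constraint or a matroid. Rounds of queries to the constraint have been studied for matroid oracles \cite{KUW,BRS}. For linear optimization oracles, the classical lower bounds count calls rather than rounds \cite{CGM}. Dubois-Taine et al.\ \cite{DBBT} accelerate Frank--Wolfe with parallel perturbed calls. Their objective is smooth and convex, and their additive guarantee depends on the smoothness and the diameter. We know of no earlier multiplicative guarantee with $o(n)$ rounds that is free of such parameters, even for DR-submodular functions.

The closest techniques come from parallel convex minimization. Nemirovski \cite{Nem} proved that an $\ell_\infty$-Lipschitz convex function on the cube needs $\tilde\Omega(n^{1/3})$ rounds of subgradient queries; see also \cite{DG}. Chakrabarty et al.\ \cite{CGJS} matched this bound using Gaussian smoothing \cite{DBW}, reuse of nearby samples \cite{BJLLS,CJJ23} and ball acceleration \cite{CJJ20}. Our subroutine in Section~\ref{sec:ts} builds on these ideas, and our exact-oracle lower bound adapts Nemirovski's layering of random pieces. Applied to the support function of $P$, their upper bound returns a weight vector with an additive guarantee. We need a point of $P$, a multiplicative guarantee for a nonconcave objective, and results for inexact oracles and for fewer than $n^{1/3}$ rounds.

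\subsection{Main Contributions}

Let $\delta\le1/200$ be the relative error of the oracle. For $T$ rounds of polynomially many calls, put
\[
\Lambda=T\cdot\min\{T,1/\delta\}^2 ,
\]
so that $\Lambda=T^3$ for an exact oracle.
\begin{itemize}
\item For coordinatewise $OSS$ functions (Definition~\ref{def:cw}), Jump-Start Regularized Greedy has ratio $\rho_\alpha-O(\epsilon)$ in $\tilde O(n^{1/3}+\delta^2n)$ rounds, provided $\delta\le\epsilon^2/(24\ln(n/\epsilon))$ (Theorem~\ref{thm:jsrg}). For DR-submodular functions the ratio is arbitrarily close to $1-1/e$. No Lipschitz constant or locality parameter enters the bound.
\item For the same class and $T\ge\mathrm{polylog}\,n$, the Spread-or-Discard algorithm has ratio $\tilde\Omega(\min\{1,\sqrt{\Lambda/n}\})$ (Theorem~\ref{thm:sd}).
\item Both bounds are tight up to logarithmic factors. No algorithm beats $\tilde O(\sqrt{\Lambda/n})$, even for an explicit DR-submodular objective (Theorem~\ref{thm:lb}). In particular, a black-box solver with error $1/\mathrm{polylog}\,n$ needs $\tilde\Omega(n)$ rounds for a constant ratio.
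\item For general $OSS$ functions the ratio is at most $\tilde O(\Lambda/n)$, so the coordinatewise hypothesis cannot be dropped from the trade-off. With an exact oracle, $\tilde O(\sqrt n)$ rounds give $\rho_\alpha-O(\epsilon)$ (Theorem~\ref{thm:gen}). For this larger class our bounds do not match.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:ts} gives a common subroutine. Sections~\ref{sec:jsrg} and~\ref{sec:sd} present the two algorithms. Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:con} concludes. The appendices contain examples and the algorithm for general $OSS$ functions.

\section{Preliminaries}\label{sec:pre}

Throughout, $n\ge3$, and $F:[0,1]^n\to\mathbb R_+$ is twice continuously differentiable and monotone, with $F(0)=0$. We assume $\OPT=\max_PF>0$. The operations $\vee,\wedge$, the positive part $x^+$ and the product $x\circ y$ are coordinatewise, and $\one_S$ is the indicator vector of $S$. We write $h(w)=\max_{v\in P}\ip wv$.

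\begin{definition}\label{def:cw}
\textbf{Coordinatewise $OSS$ function:} A one-sided $\sigma$-smooth function is coordinatewise $OSS$, with parameter $\bar\sigma\ge0$, if for all $i,j$ and $x\ne0$,
\[
\partial_{ij}F(x)\le\bar\sigma\,\frac{\partial_iF(x)+\partial_jF(x)}{\|x\|_1}.
\]
\end{definition}

This inequality is how the examples in \cite{Z} are shown to be $OSS$. It is a continuous form of meta-submodularity \cite{GSS2}; see Appendix~\ref{app:ex}.

\begin{definition}
\textbf{Oracle \& Rounds:} A $\delta$-oracle for $P$, with $0\le\delta\le1/2$, is a fixed measurable map sending each $w\ge0$ to a point $\LO(w)\in P$ with $\ip w{\LO(w)}\ge(1-\delta)h(w)$. A round is a batch of calls that depends only on earlier answers and random bits. An algorithm has ratio $\rho$ for $F$ if, for every $P$ and every $\delta$-oracle, with probability at least $2/3$ it outputs $x\in P$ with $F(x)\ge\rho\,\OPT$.
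\end{definition}

Computation between rounds, including access to $F$, is free. Algorithms 1--3 use this freedom only for polynomially many evaluations of $F$ and $\nabla F$, for sampling, and for solving explicit convex programs. Hidden constants may depend on $\sigma,\bar\sigma,\alpha$. Tildes hide powers of $\log n$, with $\epsilon$ fixed in Theorems~\ref{thm:jsrg} and~\ref{thm:gen}.

Our algorithms begin with one round that computes the quantities in Table~\ref{tab}. Every $v\in P$ satisfies $\|v\|_1\le r/(1-\delta)\le2r$ and $v\le2u$. Also $\bar v\ge u/n$. Coordinates with $u_i=0$ vanish on $P$ and are ignored.

\begin{table}[h]
\centering
\caption{Quantities computed in the first round}\label{tab}
\begin{tabular}{ll}
\hline
$v^*=\LO(\one)$, $r=\|v^*\|_1$ & the jump-start direction and its norm\\
$u_i=\LO(e_i)_i$ & the approximate range of coordinate $i$\\
$\bar v=\frac1n\sum_i\LO(e_i)$ & a point of $P$ with full support\\
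\hline
\end{tabular}
\end{table}

Parts (a) and (c) of the next lemma are essentially from \cite{GSS}.

\begin{lemma}\label{lem:basic}
Let $F$ be one-sided $\sigma$-smooth, $0\ne x\le y$, $q=\|y\|_1/\|x\|_1$ and $a>0$.
\begin{enumerate}
\item[(a)] $q^{-2\sigma}\ip{\nabla F(y)}{y-x}\le F(y)-F(x)\le q^{2\sigma}\ip{\nabla F(x)}{y-x}$.
\item[(b)] If $x\ge au/n$, then $h(\nabla F(x))\le4^{\sigma+1}nF(x)/a$.
\item[(c)] If $z\in P$ is optimal and $\|x\|_1\ge a\|z\|_1$, then $\ip{\nabla F(x)}z\ge(\frac a{a+1})^{2\sigma}(\OPT-F(x))$.
\item[(d)] If $F$ is coordinatewise $OSS$, then $\partial_iF(y)\le q^{\bar\sigma}\big(\partial_iF(x)+\bar\sigma\frac{F(y)-F(x)}{\|x\|_1}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Along the segment from $x$ to $y$, let $s,f,g_i$ denote the $\ell_1$-norm, $F$ and $\partial_iF$. The $OSS$ inequality says that $s^{-2\sigma}f'$ is nonincreasing, which gives (a). Applying (a) to $x/2\le x$ gives $\ip{\nabla F(x)}x\le2\cdot4^\sigma F(x)$, and (b) follows because $v\le2nx/a$ on $P$. For (c), apply (a) with $y=x\vee z$. Finally, Definition~\ref{def:cw} gives $g_i'\le\bar\sigma(s'g_i+f')/s$. Hence $(s^{-\bar\sigma}g_i)'\le\bar\sigma\|x\|_1^{-\bar\sigma-1}f'$, and integrating proves (d).
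\end{proof}

\section{Tube Search (TS) for a Bilinear Subproblem}\label{sec:ts}

The input consists of $c\ge0$ with $h(c)>0$, a nonempty compact convex set $Y\subseteq[1,2]^n$, and $\zeta\in(0,1/2]$. The task is to find $v\in P$ and $\bar y\in Y$ with
\begin{equation}\label{eq:saddle}
\min_{y\in Y}\ip{c\circ y}v\ \ge\ h(c\circ\bar y)-\zeta h(c).
\end{equation}
In this section, ``with high probability'' means with failure probability at most any prescribed constant power of $\zeta/n$.

\subsection{TS Algorithm Design}

After one call we may rescale $c$ so that $1/2\le h(c)\le1$. Put
\[
\kappa=\zeta/8,\qquad\eta=(\zeta/n)^{C_1},\qquad s=\kappa/\sqrt{C_2\ln(n/\zeta)},
\]
where $C_1\ge3$ and then $C_2$ are sufficiently large constants. Let $\xi$ have law $N(0,s^2I)$ conditioned on $\|\xi\|_\infty\le\kappa$. The function $H(y)=\E\,h(c\circ(y+\xi))$ is convex, and $h(c\circ y)\le H(y)\le3$ on $Y$. One round suffices to minimize $H$ approximately over a thin tube around a segment.

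\begin{lemma}\label{lem:round}
Let $p,p'\in Y$, and let $Z$ be the set of points of $Y$ within Euclidean distance $s/2$ of the segment $[p,p']$. With high probability, one round of $\poly(n/\zeta)$ calls produces $y'\in Z$, $v\in P$ and an affine function $\ell(y)=\ip{c\circ y}v+b$ such that $|b|\le\kappa$ and
\[
\min_Z\ell\ge H(y')-3\delta-2\eta,\qquad \ell(p)\le H(p)+\eta .
\]
\end{lemma}
\begin{proof}
First consider a sequential process with $M=\lceil n/\eta^3\rceil$ steps, starting from $y_1=p$. Step $j$ draws a fresh $\xi_j$, sets $a_j=c\circ\LO(c\circ(y_j+\xi_j))$, and lets $y_{j+1}$ be the projection of $y_j-\sqrt{n/M}\,a_j$ onto $Z$. We have $\|a_j\|_2\le\|a_j\|_1\le1$, and $Z$ has diameter at most $\sqrt n$. The regret bound for projected gradient descent \cite{Zin} therefore gives $\frac1M\sum_j\ip{a_j}{y_j-y}\le\sqrt{n/M}\le\eta$ for all $y\in Z$.

Let $y'$ be the average of the $y_j$, let $v$ be the average of the oracle answers, and put $\ell(y)=\frac1M\sum_j\ip{a_j}{y+\xi_j}$. Then $|b|\le\kappa$, and
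\[
\min_Z\ell\ge\frac1M\sum_jh(c\circ(y_j+\xi_j))-3\delta-\eta,\qquad
\ell(p)\le\frac1M\sum_jh(c\circ(p+\xi_j)).
\]
All summands lie in $[0,3]$. By Azuma's inequality, with high probability the two averages are within $\eta$ of $\frac1M\sum_jH(y_j)\ge H(y')$ and of $H(p)$, respectively.

We now simulate this process in one round. Place grid points on $[p,p']$ with spacing at most $s$, so that each point of $Z$ is within $s$ of a grid point. For each grid point $g$ and each $j\le M$, draw a pool of $B^2$ samples $z\sim N(g,s^2I)$. Query all the vectors $c\circ z^+$ at once.

When the process reaches $y_j$, scan the $j$-th pool of a nearest grid point $g$. Accept $z$ with probability $\min\{1,L(z)/B\}$, where $L$ is the density of $N(y_j,s^2I)$ with respect to $N(g,s^2I)$. Use the first accepted sample as $y_j+\xi_j$. Under $N(y_j,s^2I)$ we have $\E L=e^{\|y_j-g\|_2^2/s^2}\le e$, so $\Pr[L>B]\le e/B$. Thus an accepted sample is within total variation $e/B$ of $N(y_j,s^2I)$. For $B\ge6$, the pool is exhausted with probability at most $e^{-B/2}$. The conditioning in the definition of $\xi$ costs a further $2ne^{-\kappa^2/(2s^2)}$. For a large enough $B=\poly(n/\zeta)$ and constant $C_2$, the sum of these errors over $M$ steps is as small as required.
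\end{proof}

Algorithm~\ref{alg:ts} combines this lemma with the projection step of the level method \cite{LNN}. A segment search is also used for acceleration in \cite{Nes}.

\begin{algorithm}[h]
\caption{TS: Tube Search$(c,Y,\zeta)$}\label{alg:ts}
\begin{algorithmic}[1]
\State $Y_0\gets Y$. Choose $y_0=p_0\in Y$.
\For{$t=0,1,\dots$}
\State Apply Lemma~\ref{lem:round} with $(p,p')=(y_t,p_t)$. Call the tube $Z_t$ and the outputs $y_{t+1},v_t,\ell_t$.
\State $\phi_t\gets\min_{Z_t}\ell_t$, \quad $Y_{t+1}\gets\{y\in Y_t:\ell_t(y)\le\phi_t-\kappa\}$.
\State If $Y_{t+1}=\emptyset$, leave the loop. Otherwise let $p_{t+1}$ be the projection of $p_t$ onto $Y_{t+1}$.
\EndFor
\State Choose $t^*$ minimizing $\phi_t$, and convex weights $\pi_t$ maximizing $\min_Y\sum_t\pi_t\ell_t$.
\State \Return $v=\sum_t\pi_tv_t$ and $\bar y=y_{t^*+1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy \& Number of Rounds}

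\begin{theorem}\label{thm:ts}
Let $Y$ have Euclidean diameter at most $R\le\sqrt n$, let $\delta\le\zeta/24$, and put $K=R^2\zeta^{-4}\ln(n/\zeta)$. With high probability, TS achieves \eqref{eq:saddle} in $O(1+K^{1/3}+\delta^2K)$ rounds of $\poly(n/\zeta)$ calls.
\end{theorem}
\begin{proof}
Assume that Lemma~\ref{lem:round} succeeds in every iteration up to the claimed bound. If the loop ends, then $\max_t\ell_t(y)>\phi_{t^*}-\kappa$ for all $y\in Y$. By the minimax theorem, $\sum_t\pi_t\ell_t\ge\phi_{t^*}-\kappa$ on $Y$. Hence
\[
\min_{y\in Y}\ip{c\circ y}v\ge\phi_{t^*}-2\kappa\ge h(c\circ\bar y)-2\kappa-3\delta-2\eta\ge h(c\circ\bar y)-\zeta/2,
\]
which implies \eqref{eq:saddle}.

Now suppose that $Y_T\ne\emptyset$, and put $\Delta_t=\ell_t(y_t)-\phi_t\ge0$. Lemma~\ref{lem:round} gives $\Delta_t\le H(y_t)-H(y_{t+1})+3\delta+3\eta$. Therefore $\sum_{t<T}\Delta_t\le3+3T(\delta+\eta)$.

Let $d$ be the distance from $p_{t+1}$ to $[y_t,p_t]$. Since $\ell_t(p_{t+1})<\phi_t$, we have $d>s/2$. The point $(1-\frac s{2d})y_t+\frac s{2d}p_{t+1}$ lies in $Z_t$, so $\phi_t\le\phi_t+\Delta_t-\frac{s\kappa}{2d}$. Thus $\Delta_t>0$ and
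\[
\|p_{t+1}-p_t\|_2\ge d\ge\frac{s\kappa}{2\Delta_t}.
\]
For $y\in Y_T$, projection gives $\|p_{t+1}-p_t\|_2^2\le\|p_t-y\|_2^2-\|p_{t+1}-y\|_2^2$. Summing, $\sum_{t<T}\Delta_t^{-2}\le4R^2/(s\kappa)^2=O(K)$. By H\"older's inequality,
\[
T^3\le\Big(\sum_{t<T}\Delta_t\Big)^2\sum_{t<T}\Delta_t^{-2}=O(K)\,\big(1+T(\delta+\eta)\big)^2 .
\]
Since $\eta^2K=O(1)$, the bound follows.
\end{proof}

We stop any run of TS that exceeds this bound. By a union bound, we may assume below that all calls to TS succeed.

\section{Jump-Start Regularized Greedy (JSRG) for a Constant Ratio}\label{sec:jsrg}

\subsection{JSRG Algorithm Design}

The gradient may collapse along a direction that maximizes $\ip{\nabla F(x)}v$, which forces continuous greedy to take tiny steps. JSRG maximizes a slightly concave function of $v$ instead. Then a collapse along the chosen direction lowers the optimum of the subproblem, and this cannot happen often.

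Let $\epsilon>0$ be sufficiently small. Put $\gamma=\epsilon/\ln(n/\epsilon)$, $\beta=1-\gamma$, and
\[
\psi(g,v)=\sum_i(g_iv_i)^\beta,\qquad\Psi(g)=\max_{v\in P}\psi(g,v)\qquad(g\ge0).
\]
The function $\Psi$ is monotone and subadditive. Since $n^\gamma\le e^\epsilon$,
\begin{equation}\label{eq:psi}
\ip gv^\beta\le\psi(g,v)\le e^\epsilon\ip gv^\beta .
\end{equation}

\begin{algorithm}[h]
\caption{JSRG: Jump-Start Regularized Greedy$(F,\alpha,\epsilon)$}\label{alg:jsrg}
\begin{algorithmic}[1]
\State $N\gets\lceil1/(\epsilon\gamma^2)\rceil$, \quad $Y\gets\{y\in[1,2]^n:\sum_iy_i^{-\beta/\gamma}\le1\}$.
\State $x_0\gets\alpha((1-\epsilon)v^*+\epsilon\bar v)$.
\For{$t=0,\dots,N-1$}
\State $g_t\gets\nabla F(x_t)$. Obtain $v_t$ from TS$(g_t,Y,\epsilon\gamma)$, or take $v_t=v^*$ if $g_t=0$.
\State $x_{t+1}\gets x_t+\frac{1-\alpha}Nv_t$.
\EndFor
\State \Return $x_N$.
\end{algorithmic}
\end{algorithm}

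\subsection{Approximation Ratio \& Number of Rounds}

\begin{lemma}\label{lem:dir}
Each direction satisfies $\psi(g_t,v_t)\ge(1-O(\epsilon\gamma))\Psi(g_t)$.
\end{lemma}
\begin{proof}
For $0\ne a\ge0$ write $\|a\|_\beta=(\sum_ia_i^\beta)^{1/\beta}$. H\"older's inequality gives $\ip ay\ge\|a\|_\beta$ for all $y\in Y$. Hence $h(g_t\circ\bar y)\ge\Psi(g_t)^{1/\beta}$.

Conversely, put $\pi_i=a_i^\beta/\sum_ja_j^\beta$ and $y_i=((1-\epsilon)\pi_i+\epsilon/n)^{-\gamma/\beta}$. Then $1\le y_i\le e^{\epsilon/\beta}\le2$, so $y\in Y$. Moreover $\ip ay\le(1-\epsilon)^{-\gamma/\beta}\|a\|_\beta$. Taking $a=g_t\circ v_t$ and using \eqref{eq:saddle} and $h(g_t)\le\Psi(g_t)^{1/\beta}$, we get
\[
(1-\epsilon)^{-\gamma/\beta}\psi(g_t,v_t)^{1/\beta}\ge(1-\epsilon\gamma)\Psi(g_t)^{1/\beta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stab}
For $0\le g'\le g$ and $v\in P$,
\[
(2^\gamma-1)\big(\psi(g,v)-\psi(g',v)\big)\le\big(\Psi(g)-\Psi(g')\big)+\big(\Psi(g)-\psi(g,v)\big).
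\]
\end{lemma}
\begin{proof}
Let $v'$ attain $\Psi(g')$. Put $z=(v+v')/2$ and $D=\psi(g,v)-\psi(g',v)$. By concavity of $\psi(g',\cdot)$ and $z\ge v/2$,
\[
\Psi(g)\ge\psi(g',z)+\sum_i\big(g_i^\beta-(g'_i)^\beta\big)z_i^\beta\ge\tfrac12\Psi(g')+\tfrac12\big(\psi(g,v)-D\big)+2^{-\beta}D .
\]
Multiply by two and rearrange.
\end{proof}

\begin{theorem}\label{thm:jsrg}
Let $F$ be coordinatewise $OSS$ and $\delta\le\epsilon\gamma/24$. JSRG has ratio $\rho_\alpha-O(\epsilon)$. It makes $\poly(n/\epsilon)$ calls in $(n^{1/3}+\delta^2n)\,\poly(\epsilon^{-1}\log n)$ rounds.
\end{theorem}
\begin{proof}
The output is a convex combination of points of $P$. The counts follow from Theorem~\ref{thm:ts} with $R=\sqrt n$.

We may assume $F(x_N)<(1-1/e)\OPT$. Write $g_N=\nabla F(x_N)$. Since $\|x_0\|_1\ge\alpha(1-2\epsilon)\|z\|_1$ for all $z\in P$, Lemma~\ref{lem:basic}(c) gives, for all $t\le N$,
\begin{equation}\label{eq:gap}
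h(g_t)\ge(1-O(\epsilon))\,\mu\,(\OPT-F(x_t))=\Omega(\OPT).
\end{equation}

One step multiplies $\|x_t\|_1$ by $1+O(1/N)$. By Lemma~\ref{lem:basic}(a), it raises $F$ by $O(h(g_t)/N)$. Lemma~\ref{lem:basic}(d) then shows that $d_t=(g_{t+1}-g_t)^+$ is at most $O(1/N)(g_t+h(g_t)\one/r)$. So $h(d_t)=O(h(g_t)/N)$. Since $N^\gamma=O(1)$, \eqref{eq:psi} yields $\Psi(d_t)=O(\Psi(g_t)/N)$, and hence
\begin{equation}\label{eq:drift}
\Psi(g_{t+1})\le\Psi(g_t\wedge g_{t+1})+O(1/N)\Psi(g_t)\le(1+O(1/N))\Psi(g_t).
\end{equation}

Call step $t$ \emph{bad} if $\Psi(g_{t+1})<(1-\epsilon\gamma)\Psi(g_t)$, and \emph{good} otherwise. Lemma~\ref{lem:basic}(b) and \eqref{eq:gap} give $\Psi(g_0)/\Psi(g_N)=O(n/\epsilon)$. By \eqref{eq:drift}, the number of bad steps is therefore $O(\ln(n/\epsilon)/(\epsilon\gamma))=O(\epsilon N)$.

In a good step, \eqref{eq:drift} shows that $g'=g_t\wedge g_{t+1}$ has $\Psi(g')\ge(1-O(\epsilon\gamma))\Psi(g_t)$. Lemmas~\ref{lem:dir} and~\ref{lem:stab}, with $2^\gamma-1\ge\gamma\ln2$, give $\psi(g',v_t)\ge(1-O(\epsilon))\Psi(g_t)$. By \eqref{eq:psi}, $\ip{g_{t+1}}{v_t}\ge(1-O(\epsilon))h(g_t)$. The left inequality of Lemma~\ref{lem:basic}(a) and \eqref{eq:gap} now give
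\[
F(x_{t+1})-F(x_t)\ge(1-O(\epsilon))\frac{(1-\alpha)\mu}N\,(\OPT-F(x_t)).
\]
There are $(1-O(\epsilon))N$ good steps, and bad steps do not decrease $F$. Thus $\OPT-F(x_N)\le e^{-(1-O(\epsilon))(1-\alpha)\mu}\OPT$.
\end{proof}

JSRG evaluates only $N$ gradients. Its round bound therefore also holds when rounds of queries to $F$ are counted.

\section{Spread-or-Discard (SD) for Fewer Rounds}\label{sec:sd}

\subsection{SD Algorithm Design}

The cost of TS depends on the diameter of $Y$, and only logarithmically on $n$. With a small $Y$, it either finds a direction whose value is spread over many coordinates, or shows that only a few coordinates matter.

\begin{lemma}\label{lem:spread}
Let $c\ge0$, $L>0$, $m'>0$ and $\delta\le1/200$, and suppose $h(c)=O(n^2)L$. In $\tilde O(1+(m')^{1/3}+\delta^2m')$ rounds, a procedure \textsc{Spread}$(c,L,m')$ returns one of the following:
\begin{enumerate}
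\item[(i)] a point $v\in P$ with $\sum_i\min\{c_iv_i,L/m'\}\ge L/8$;
\item[(ii)] a set $S$ with $|S|=O(m'\log n)$ and $h(c\circ\one_{[n]\setminus S})\le2L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $S=\emptyset$ and repeat the following. If $\ip c{\LO(c)}\le L$, return $S$. Otherwise $h(c)>L$. Run TS with $\zeta=1/8$ and
\[
Y=\{2\cdot\one-d:\ d\in[0,1]^n,\ \|d\|_1\le m'\},
\]
whose diameter is at most $\sqrt{2m'}$. If the resulting $v$ satisfies (i), return it.

If not, the set $B=\{i:c_iv_i>L/m'\}$ has fewer than $m'$ elements, and $\sum_{i\notin B}c_iv_i<h(c)/8$. Testing \eqref{eq:saddle} at $y=2\cdot\one-\one_B$ gives $h(c\circ\bar y)\le\frac54h(c)$. At most $2m'$ coordinates have $\bar y_i<3/2$. Add them to $S$ and set their weights $c_i$ to zero. This multiplies $h(c)$ by at most $\frac23\cdot\frac54=\frac56$, so there are $O(\log n)$ repetitions.
\end{proof}

Fix $m\in[1,n]$. In this section $\epsilon=\epsilon_0/\ln n$, for a small constant $\epsilon_0$ depending on $\sigma,\bar\sigma$. Put $x_0=(v^*+\bar v)/4$. Then $r/4\le\|x_0\|_1\le r$ and $x_0\ge u/(4n)$. Moreover $2x_0\in P$, and $x_0+v/2\in P$ for every $v\in P$.

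By Lemma~\ref{lem:basic}(b,c), $F(x_0)\le\OPT\le O(n)F(x_0)$. So one of $O(\log n)$ guesses $\lambda=2^jF(x_0)$ lies in $[\OPT/2,\OPT]$. SD runs Algorithm~\ref{alg:sd} for all guesses in parallel, and stops any run that exceeds the round bound of Theorem~\ref{thm:sd}. It outputs the best of $2x_0$ and the returned points. The auxiliary point $x$ only supplies weights and need not lie in $P$.

\begin{algorithm}[h]
\caption{SD: Spread-or-Discard$(F,m,\lambda)$}\label{alg:sd}
\begin{algorithmic}[1]
\State $x\gets x_0$, \quad $I\gets[n]$, \quad $\theta\gets\epsilon\lambda/r$.
\While{$I\ne\emptyset$} \Comment{one phase}
\State $\nu\gets|I|$, \ $k\gets\lceil\sqrt{\nu/m}\rceil$, \ $\tau\gets\epsilon^4\lambda/\nu$, \ $L\gets\epsilon\lambda/k$, \ $m'\gets\epsilon\min\{m,\nu\}$.
\While{some $i\in I$ has $\partial_iF(x)>\theta$, $x_i\le u_i/2$ and $x_i\partial_iF(x)<\tau$}
\State $x_i\gets2x_i$.
\EndWhile
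\State Let $c_i=\partial_iF(x)$ if $i\in I$ and $\partial_iF(x)>\theta$, and $c_i=0$ otherwise.
\State Split $I$ into $k$ groups whose sizes differ by at most one.
\State Run \textsc{Spread}$(c\circ\one_G,L,m')$ for all groups $G$ in parallel.
\State If at least $k/2$ groups give points $v_G$, \Return $x_0+v/2$, where $v$ is their average.
\State Otherwise, for each group that gives a set $S_G$, delete $G\setminus S_G$ from $I$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Approximation Ratio \& Number of Rounds}

\begin{theorem}\label{thm:sd}
Let $F$ be coordinatewise $OSS$ and $\delta\le1/200$. SD makes $\poly(n)$ calls in $\tilde O(m^{1/3}+\delta^2m)$ rounds and has ratio $\Omega(\sqrt{m/n}/\log^5n)$. Consequently, for $T$ at least a fixed power of $\log n$, ratio $\tilde\Omega(\min\{1,\sqrt{\Lambda/n}\})$ is achievable in $T$ rounds.
\end{theorem}
\begin{proof}
Consider a guess $\lambda\in[\OPT/2,\OPT]$. We may assume $F(x_0)\le\epsilon^2\lambda$, since otherwise $2x_0$ is good enough. Constants in $O(\cdot)$ below do not depend on $\epsilon_0$.

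\emph{Step 1: there are at most $J=\lceil1+8\ln n\rceil$ phases.}
Each coordinate is doubled at most $\log_2(4n)$ times and stays in $[0,1]$. A doubling raises $F$ by at most $4^\sigma\tau$, by Lemma~\ref{lem:basic}(a). It raises $\|x\|_1$ by at most $\tau/\theta=\epsilon^3r/\nu$. Over the first $J$ phases, the total increases are $O(\epsilon^4\lambda\log^2n)$ and $O(\epsilon^3r\log^2n)$. For small $\epsilon_0$, throughout these phases,
\begin{equation}\label{eq:inv}
F(x)\le2\epsilon^2\lambda,\qquad\|x\|_1\le2r .
\end{equation}
By Lemma~\ref{lem:basic}(b), $h(c)=O(n\epsilon^2\lambda)=O(n^2)L$, so Lemma~\ref{lem:spread} applies. Each group has $|G|\ge\nu/(2k)\ge\min\{m,\nu\}/4$. Hence $|S_G|=O(\epsilon_0)|G|\le|G|/2$. A phase that does not return therefore deletes at least $\nu/8$ coordinates. This proves the claim and the round bound.

By \eqref{eq:inv} and Lemma~\ref{lem:basic}(d), there is a constant $C=C(\bar\sigma)$ with
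\begin{equation}\label{eq:quasi}
\partial_iF(y')\le C\,(\partial_iF(y)+\epsilon\theta)\qquad\text{whenever }x_0/2\le y\le y'\le x .
\end{equation}

\emph{Step 2: some phase returns.}
Suppose instead that $I$ becomes empty. Let $D_j$ be the set deleted in phase $j$, and $c^{(j)}$ the weights of that phase. Subadditivity of $h$ gives $h(c^{(j)}\circ\one_{D_j})\le2kL=2\epsilon\lambda$. At the final $x$, \eqref{eq:quasi} gives $\partial_iF(x)\le C(c^{(j)}_i+2\theta)$ for $i\in D_j$. Thus
\[
h(\nabla F(x))\le C\,(2\epsilon\lambda J+4\theta r)=O(\epsilon_0)\lambda .
\]
But Lemma~\ref{lem:basic}(c) with $a=1/8$ gives $h(\nabla F(x))\ge9^{-2\sigma}(1-2\epsilon^2)\lambda$. This is a contradiction for small $\epsilon_0$.

\emph{Step 3: the returned point is good.}
Consider the returning phase, and put $y=(x_0+v\wedge x)/2$. Then $y\le x$ and $y\le x_0+v/2$. Take $C\epsilon\le1/2$. By \eqref{eq:quasi}, $\partial_iF\ge c_i/(2C)$ on the segment from $x_0/2$ to $y$. Since the doubling loop has ended, each $i$ with $c_i>0$ has $c_ix_i\ge\tau$ or $x_i>u_i/2\ge v_i/4$. Therefore
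\[
F(x_0+v/2)\ge F(y)\ge\frac1{4C}\sum_ic_i\min\{v_i,x_i\}\ge\frac1{16C}\sum_i\min\{c_iv_i,\tau\}.
\]
We have $v\ge v_G/k$ for each group that gave a point. Also $k\tau\ge\epsilon^4L/m'$, because $k^2\min\{m,\nu\}\ge\nu$. Summing over these groups,
\[
\sum_i\min\{c_iv_i,\tau\}\ge\frac1k\sum_G\sum_{i\in G}\min\{c_i(v_G)_i,k\tau\}\ge\frac1k\cdot\frac k2\cdot\frac{\epsilon^4L}8=\frac{\epsilon^5\lambda}{16k}.
\]
As $k\le2\sqrt{n/m}$, the ratio follows.

For the last assertion, take $m=\min\{n,\Lambda/\log^{C'}n\}$ with a large constant $C'$, and use $\Lambda^{1/3}\le T$ and $\delta^2\Lambda\le T$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

\subsection{Construction of the Polytopes}

Consider an algorithm with $T$ rounds and at most $Q\ge n$ calls in total. We may assume $T\le Q$. Put
\[
\omega=\tfrac18\max\{\delta,1/T\},\qquad b=\lceil3\omega^{-2}\ln(200Q^3)\rceil ,
\]
so that $Tb=O(\Lambda\log Q)$. For a positive integer $k$, draw sets $A_1,\dots,A_T\subseteq[n]$ by putting each element in each set independently with probability $1/k$. Let $d_j=(1-3\omega)^j$ if $\delta\le1/T$, and $d_j=1$ otherwise. In both cases $d_j\ge5/8$. Define
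\[
B_j=\Big\{x\in[0,1]^n:\sum_{i\notin A_j}x_i\le b\Big\},\qquad
P_0=\mathrm{conv}\bigcup_{j\le T}d_jB_j,\qquad
P_1=\mathrm{conv}\big(P_0\cup[0,\tfrac1{2k}]^n\big).
\]
These polytopes are down-closed, so queries with negative weights would give no extra power.

\begin{lemma}\label{lem:hide}
There are $\delta$-oracles for $P_0$ and $P_1$ on which the algorithm, run with the same random bits, has the same transcript with probability at least $0.99$.
\end{lemma}
\begin{proof}
For $w\ge0$, the support function of $B_j$ is
\[
h_j(w)=\min_{\theta\ge0}\Big[b\theta+\sum_i(w_i-\theta)^++\sum_{i\in A_j}\min\{w_i,\theta\}\Big].
\]
Define $\hat h(w)$ by the same formula, with the last sum replaced by its mean $E_\theta=\frac1k\sum_i\min\{w_i,\theta\}$. Then $\hat h(w)\ge\|w\|_1/k$. Both minima are attained in $\{0,w_1,\dots,w_n\}$.

For fixed $\theta>0$, the last sum has independent terms in $[0,\theta]$ and variance at most $\theta E_\theta$. By Bernstein's inequality, it deviates from $E_\theta$ by more than $\omega(b\theta+E_\theta)$ with probability at most $2e^{-\omega^2b/3}$. Call $w$ \emph{typical for $j$} if $|h_j(w)-\hat h(w)|\le\omega\hat h(w)$. A vector independent of $A_j$ fails to be typical for $j$ with probability at most $2ne^{-\omega^2b/3}\le1/(100Q^2)$.

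The oracle for $P_0$ selects an index $j$ and returns the lexicographically first maximizer in $d_jB_j$.

\emph{Case 1: $\delta\le1/T$.} Select the least $j$ maximizing $d_jh_j(w)$. This oracle is exact. If $w$ is typical for all $j\ge t$, then $d_jh_j(w)\le d_th_t(w)$ for $j>t$, since $(1-3\omega)(1+\omega)\le1-\omega$.

\emph{Case 2: $\delta>1/T$.} If $|\max_jh_j(w)-\hat h(w)|\le\omega\hat h(w)$, select the least $j$ with $h_j(w)\ge(1-\omega)\hat h(w)$. Otherwise select the least maximizer. The relative error is at most $2\omega\le\delta$.

In both cases, if $w$ is typical for all $j\ge t$, the answer is unchanged when the rule is restricted to the indices $1,\dots,t$.

The oracle for $P_1$ returns $\one/(2k)$ if this point is strictly better than every point of $P_0$. Otherwise it copies the oracle for $P_0$. If $w$ is typical for $T$, then $d_Th_T(w)\ge\frac58\cdot\frac78\|w\|_1/k\ge\|w\|_1/(2k)$, so the two oracles agree.

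Consider an auxiliary run whose round $t$ is answered by the rule restricted to $1,\dots,t$. Its queries in round $t$ are independent of $A_t,\dots,A_T$. By a union bound, with probability at least $0.99$, every query of every round $t$ is typical for all $j\ge t$. On this event, induction on $t$ shows that both true runs coincide with the auxiliary run.
\end{proof}

\subsection{Bounds on the Approximation Ratio}

\begin{theorem}\label{thm:lb}
Consider randomized algorithms with $T$ rounds and at most $Q\ge n$ calls to a $\delta$-oracle.
\begin{enumerate}
\item[(a)] For some monotone normalized DR-submodular $F$, every such algorithm has ratio $O(\sqrt{\Lambda\log Q/n})$.
\item[(b)] For some monotone normalized concave $F$, every such algorithm has ratio $O(\Lambda\log Q/n)$.
\item[(c)] Even for $\delta=0$, a constant ratio for all multilinear extensions of coverage functions requires $T=\Omega((n/\log Q)^{1/4})$.
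\end{enumerate}
In particular, for $Q=\poly(n)$, a constant ratio for DR-submodular functions requires $\tilde\Omega(n^{1/3}+\delta^2n)$ rounds.
\end{theorem}
\begin{proof}
Let the algorithm have ratio $\rho$, and put $U=\bigcup_jA_j$. By Markov's inequality, $|U|\le10Tn/k$ with probability at least $0.9$. The algorithm succeeds on both $P_0$ and $P_1$ with probability at least $1/3$. Together with Lemma~\ref{lem:hide}, this shows that for some outcome there is $x\in P_0$ with
\begin{equation}\label{eq:out}
F(x)\ge\rho\,F\big(\one/(2k)\big),\qquad\sum_{i\notin U}x_i\le b,\qquad|U|\le10Tn/k .
\end{equation}

(a) Take $F(x)=\sum_i(1-(1-x_i)^k)$. Then $F(\one/(2k))\ge n/3$ and $F(x)\le|U|+kb$, so
\begin{equation}\label{eq:ratio}
\rho\le30T/k+3kb/n .
\end{equation}
We may assume $Tb\le n$. The choice $k=\lceil\sqrt{Tn/b}\rceil$ gives $\rho\le36\sqrt{Tb/n}$.

(b) Take $k=20T$ and the shifted harmonic mean $F(x)=n\big(\sum_i(x_i+1/n)^{-1}\big)^{-1}-1/n$. It is concave, and hence $OSS$. We have $F(\one/(2k))=1/(40T)$. At least $n/2$ coordinates lie outside $U$, so the Cauchy--Schwarz inequality and \eqref{eq:out} give $F(x)\le4(b+1)/n$. Thus $\rho=O(Tb/n)$.

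(c) Take $k=\lceil100T/\rho\rceil$. If $k>n$ there is nothing to prove. Otherwise carry out the construction in dimension $n_0=\lfloor n/k\rfloor$, and make $k$ copies of each coordinate. Replace each polytope $P$ by
\[
\{x\ge0:\ \text{there is }v\in P\text{ with }x_{il}\le v_i\text{ for all }i,l\}.
\]
A query is answered by summing the weights of the copies, calling the old oracle, and copying its answer. Use the coverage extension $\sum_i(1-\prod_l(1-x_{il}))$. By monotonicity, \eqref{eq:ratio} holds with $n_0$ in place of $n$. For constant $\rho$ this forces $n=O(k^2b)=O(T^4\log Q)$.

The last assertion follows from (a), because $\Lambda\le T^3$ and $\delta^2\Lambda\le T$.
\end{proof}

\section{Conclusion}\label{sec:con}

For coordinatewise $OSS$ functions, we determined up to logarithmic factors how the approximation ratio depends on the number of rounds of linear optimization and on the accuracy of the solver. An exact solver gives a constant ratio in $\tilde\Theta(n^{1/3})$ rounds. Errors up to $n^{-1/3}$ are harmless, and larger errors raise the cost to $\tilde\Theta(\delta^2n)$.

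Two exponents remain open for an exact oracle and a constant ratio. For general $OSS$ functions the exponent lies between $1/3$ and $1/2$. For the subclass of multilinear $OSS$ functions it lies between $1/4$ and $1/3$.

\appendix
\section{Examples of Coordinatewise $OSS$ Functions}\label{app:ex}

\begin{itemize}
\item \textbf{DR-submodular functions.} All second partial derivatives are nonpositive, so $\sigma=\bar\sigma=0$.
\item \textbf{Semi-metric quadratics} \cite{GSS}. Let $F(x)=\frac12x^TMx+b^Tx$, with $b\ge0$, $M\ge0$ symmetric, and $M_{ij}\le\sigma(M_{ik}+M_{kj})$. Multiplying by $x_k$ and summing over $k$ gives $\bar\sigma=\sigma$.
\item \textbf{Multilinear $OSS$ functions.} Here $\partial_{ii}F=0$. The $OSS$ inequality in the direction $e_i+e_j$ gives $\bar\sigma=2\sigma$.
\end{itemize}
The defining inequalities are linear in $F$, so the class is closed under nonnegative combinations.

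\section{General $OSS$ Functions}\label{app:gen}

The next algorithm uses classical logarithmic-barrier path following. Unlike Algorithms 1--3, it relies on unrestricted computation with $F$.

\begin{theorem}\label{thm:gen}
For every monotone normalized $OSS$ function and an exact oracle, ratio $\rho_\alpha-O(\epsilon)$ is achievable with $\poly(n/\epsilon)$ calls in $\sqrt n\,\poly(\epsilon^{-1}\log n)$ rounds.
\end{theorem}
\begin{proof}
\emph{Reduction.} Take $x_0$ as in Algorithm~\ref{alg:jsrg}. Since $F(x_0)\le\OPT\le O(n/\epsilon)F(x_0)$, parallel guessing gives $\lambda\in[(1-\epsilon)\OPT,\OPT]$. Put $a=\alpha(1-\epsilon)$, $\mu'=(\frac a{a+1})^{2\sigma}$, $w^0_i=\epsilon/(nu_i)$ and
\[
W=w^0+\mathrm{conv}\Big\{\frac{\nabla F(x)}{\mu'(\lambda-F(x))}:\ x_0\le x\le\one,\ F(x)\le\tfrac23\lambda\Big\}.
\]
If $W$ is empty, then $x_0+(1-\alpha)v^*$ is good enough. Otherwise, Lemma~\ref{lem:basic}(b,c) gives $1\le h(w)\le O(n/\epsilon)$ and $\epsilon/n\le u_iw_i\le O(n/\epsilon)$ on $W$.

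It suffices to find $v\in P$ with $\ip wv\ge1-O(\epsilon)$ for all $w\in W$. Indeed, $\ip{w^0}v\le\epsilon$. So $f(t)=F(x_0+tv)$ satisfies $f'\ge(1-O(\epsilon))\mu(\lambda-f)$ as long as $f\le\frac23\lambda$. Hence $x_0+(1-\alpha)v\in P$ has the claimed value.

\emph{The path.} Let $\xi$ be the truncated Gaussian of Section~\ref{sec:ts}, with $\zeta=\epsilon$. On the positive orthant, $H(w)=\E\,h(w\circ e^\xi)$ is convex, positively homogeneous and differentiable, with $\nabla H(w)=\E[e^\xi\circ\LO(w\circ e^\xi)]$. Let $w_\nu$ minimize $\Phi_\nu(w)=H(w)-\nu\sum_i\ln w_i$ over $W$. Then
\begin{equation}\label{eq:opt}
\ip{\nabla H(w_\nu)}{w-w_\nu}\ge\nu\sum_i\big(w_i/w_{\nu,i}-1\big)\qquad(w\in W).
\end{equation}
Put $\tau=s/(24\sqrt n)$, $\nu'=e^{-2\tau}\nu$ and $d=\ln w_{\nu'}-\ln w_\nu$. Add \eqref{eq:opt} for $\nu$ at $w_{\nu'}$ to \eqref{eq:opt} for $\nu'$ at $w_\nu$. Monotonicity of $\nabla H$ gives $\sum_i\cosh(d_i+\tau)\le n\cosh\tau$. Hence $\|d\|_2\le3\tau\sqrt n=s/8$.

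\emph{Following the path.} Suppose we know $\hat w\in W$ with $\|\ln\hat w-\ln w_\nu\|_2\le\eta$. Then $w_{\nu'}$ lies in the convex set $Z=\{w\in W:\|w/\hat w-\one\|_2\le s/2\}$. Every $w\in Z$ has $\|\ln w-\ln\hat w\|_2\le s$. The rejection sampling of Lemma~\ref{lem:round}, in logarithmic coordinates, thus simulates polynomially many stochastic gradient steps for $\Phi_{\nu'}$ on $Z$ in one round.

In the variables $u_iw_i$, and for $\epsilon/(2n)\le\nu'\le\poly(n/\epsilon)$, the domain and the stochastic gradients are polynomially bounded. Also $\Phi_{\nu'}$ is $1/\poly(n/\epsilon)$-strongly convex. So, by the regret bound and Markov's inequality, the averaged iterate locates $\ln w_{\nu'}$ to within $\eta$ with high probability.

For a large polynomial $\nu$, strong concavity shows that the maximizer of $\sum_i\ln w_i$ over $W$ is a valid initial $\hat w$. After $O(\tau^{-1}\log(n/\epsilon))$ rounds we reach $\nu\le\epsilon/n$.

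\emph{The direction.} Now \eqref{eq:opt} and homogeneity give $\ip{\nabla H(w_\nu)}w\ge H(w_\nu)-\nu n\ge1-2\epsilon$ on $W$. So $v^\circ=\E\,\LO(w_\nu\circ e^\xi)\ge e^{-\epsilon}\nabla H(w_\nu)$ has the required property. The laws of $\hat w\circ e^\xi$ and $w_\nu\circ e^\xi$ are within total variation $O(\eta/s)$. In a last round, let $v$ be the average of polynomially many answers $\LO(\hat w\circ e^\xi)$. With high probability $|v_i-v^\circ_i|\le u_i\epsilon^2/n^2$ for all $i$. This changes each $\ip wv$ by $O(\epsilon)$.
\end{proof}

\end{document}
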